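\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.4in]{geometry}
\usepackage{hyperref}

\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\RR{\mathbb{R}}
\newcommand\manX{\mathcal{X}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{exa}{Example}

\title{Wasserstein Gradients from Fermat's Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Why does backpropagating through a critic give the gradient of a transport
cost? The Wasserstein GAN of Arjovsky, Chintala and Bottou \cite{WGAN} rests on
the answer. If $\PP_\theta$ is the law of a generated sample $g_\theta(Z)$ and
$\PP_r$ is the law of the data, their main theorem \cite[Theorem 3]{WGAN} says
that an optimal 1-Lipschitz critic $f$ exists and that
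\[
\nabla_\theta W(\PP_r,\PP_\theta)=-\EE[\nabla_\theta f(g_\theta(Z))]
\]
whenever the two sides make sense.

Their proof has three parts. It imports Kantorovich--Rubinstein duality,
together with the existence of an optimal critic. It then quotes an envelope
theorem. Finally, it moves the gradient inside the expectation using the
theorems of Rademacher and Fubini and dominated convergence. Houdard, Leclaire,
Papadakis and Rabin \cite{Houdard} reduced the envelope step to a few lines. The
deepest part, duality, remained an outside result with a separate proof.

We show that all three parts come from one elementary fact, Fermat's rule that a
derivative vanishes at an extremum. Applied to finitely many prices, the rule
builds a transport plan and proves duality. Applied to the parameters of the
generator, it gives the gradient formula. The whole argument takes about a page.
Beyond the basics of probability and compactness, it uses only dominated
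convergence and the Arzel\`a--Ascoli theorem, and it assumes no result about
optimal transport or convexity.

This paper does the following:
\begin{itemize}
\item Section~\ref{sec-critics} states Fermat's rule for expectations and
derives from it an optimal critic whose value is $W$. The only device needed is
a little noise to break ties.
\item Section~\ref{sec-gradients} derives the gradient formula from the same
rule. The formula holds for every optimal critic, with no density for $Z$ and no
continuity of $g$ in $z$. The regularity theorem \cite[Theorem 1]{WGAN} follows
as a corollary.
\item Section~\ref{sec-related} compares the argument with earlier proofs and
credits the ideas it borrows.
\end{itemize}

\section{Couplings and Critics}
\label{sec-critics}

As in \cite{WGAN}, the sample space $(\manX,d)$ is a compact metric space. We
write $D$ for its diameter and $d(x,A)=\inf_{a\in A}d(x,a)$. Let $\mu$ and $\nu$
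be Borel probability measures on $\manX$.
\begin{itemize}
\item A \emph{coupling} is a pair of random variables $X\sim\mu$, $Y\sim\nu$ on
one probability space. The \emph{Wasserstein distance} $W(\mu,\nu)$ is the
infimum of $\EE[d(X,Y)]$ over couplings.
\item A \emph{critic} is a 1-Lipschitz function $f:\manX\to\RR$. Its
\emph{value} is $\EE_\mu f-\EE_\nu f$, and it is \emph{optimal} if no critic has
a larger value.
\end{itemize}
Taking expectations in $f(X)-f(Y)\le d(X,Y)$ shows that every critic satisfies
\begin{equation}\label{eq-weak}
\EE_\mu f-\EE_\nu f\le W(\mu,\nu).
\end{equation}

Our one tool is the following form of Fermat's rule.

\begin{lem}\label{lem-fermat}
Let $(H_t)_{|t|<r}$ be integrable random variables with $|H_t-H_0|\le K|t|$,
where $\EE[K]<\infty$. Suppose that $t\mapsto H_t$ almost surely has a
derivative $H_0'$ at $0$. If $\EE[H_t]$ is maximal or minimal at $t=0$, then
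$\EE[H_0']=0$.
\end{lem}
\noindent The proof is in Appendix~\ref{app-proofs}.

\medskip
To reach equality in \eqref{eq-weak}, we cut $\manX$ into small cells, put a
price on each, and send $X\sim\mu$ to the cell that minimizes distance plus
price. We choose the prices to maximize the expected total payment minus the
$\nu$-average price. The derivative of this objective in the price of a cell
should be the mass sent there minus the mass that $\nu$ puts there. Fermat's
rule would then say that we have built a coupling. The next example shows the one
obstacle.

\begin{exa}[A tie]
Let $\mu=\delta_0$ and $\nu=\frac12(\delta_{-1}+\delta_1)$, with prices $v_1$ and
$v_2$ on the two destinations. The objective is
\[
\min(1+v_1,1+v_2)-\tfrac12(v_1+v_2)=1-\tfrac12|v_1-v_2|,
\]
which has a corner exactly at its maximum. Now add small i.i.d.\ uniform costs
to the two destinations. Ties have probability zero, the corner disappears, and
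at $v_1=v_2$ each destination receives half of the mass.
\end{exa}

The same remedy works for all $\mu$ and $\nu$, and proves the classical duality
theorem.

\begin{theo}[Kantorovich--Rubinstein]\label{theo-dual}
Some critic $f$ satisfies $\EE_\mu f-\EE_\nu f=W(\mu,\nu)$.
\end{theo}
\noindent The proof is in Appendix~\ref{app-proofs}.

\section{Wasserstein Gradients}
\label{sec-gradients}

Let $Z$ be a random variable in a measurable space $\mathcal Z$. For
$\theta\in\RR^m$, let $g_\theta:\mathcal Z\to\manX$ be measurable, let
$\PP_\theta$ be the law of $g_\theta(Z)$, and put
\[
w(\theta)=W(\PP_r,\PP_\theta),
\]
where $\PP_r$ is any distribution on $\manX$.

The regularity we need is Assumption~\ref{ass-lip} of Appendix~\ref{app-ass}. It
asks that $d(g_\theta(z),g_{\theta_0}(z))\le L(\theta_0,z)\|\theta-\theta_0\|$
on a ball around $\theta_0$, with $L(\theta_0,Z)$ integrable. This is the part
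of the assumption of \cite{WGAN} that concerns $\theta$. That paper leaves
implicit that the ball is the same for all $z$. Its proofs use this, and
Appendix~\ref{app-radius} shows that its theorem would be false otherwise.

\begin{theo}[{\cite[Theorem 3]{WGAN}}]\label{theo-grad}
Let $g$ satisfy Assumption~\ref{ass-lip} and fix $\theta_0\in\RR^m$. An optimal
critic for $(\PP_r,\PP_{\theta_0})$ exists. Every such critic $f$ satisfies
\[
\nabla w(\theta_0)
=-\EE\big[\nabla_\theta f(g_\theta(Z))|_{\theta=\theta_0}\big]
\]
provided the two sides are defined, that is, provided $w$ and, almost surely,
$\theta\mapsto f(g_\theta(Z))$ are differentiable at $\theta_0$.
\end{theo}
\noindent The proof is in Appendix~\ref{app-proofs}. It applies
Lemma~\ref{lem-fermat} to $w(\theta)+f(g_\theta(Z))$, whose expectation is
smallest at $\theta_0$.

\medskip
For completeness we also recover the regularity of the loss. The proof of
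Theorem~\ref{theo-grad} does not depend on it.

\begin{coro}[{\cite[Theorem 1]{WGAN}}]\label{coro-reg}
\leavevmode
\begin{enumerate}
\item The loss $w$ is continuous whenever $\theta\mapsto g_\theta(z)$ is
continuous for each $z$.
\item Under Assumption~\ref{ass-lip}, $w$ is continuous, and it has a gradient
at almost every $\theta$.
\item Both statements fail if $W$ is replaced by the Jensen--Shannon divergence
or by either Kullback--Leibler divergence.
\end{enumerate}
\end{coro}
\noindent The proof is in Appendix~\ref{app-proofs}.

\section{Related Work}
\label{sec-related}

The theorems above are known, and our contribution is the route to them. The
simplest earlier proof of Theorem~\ref{theo-grad} that we know combines a proof
of duality, the envelope argument of \cite{Houdard}, and the exchange of gradient
and expectation in \cite{WGAN}.

\begin{itemize}
\item \emph{The gradient step.} The original proof quotes the envelope theorem
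of Milgrom and Segal \cite{Milgrom}. Houdard et al.\ \cite[Theorem 1]{Houdard}
observe instead that the gap between the loss and the value of a fixed optimal
critic is extremal at $\theta_0$. We use their observation, and the dominated
convergence in Lemma~\ref{lem-fermat} is that of \cite{WGAN}. The saving in this
step alone is modest: we merge the two arguments and drop Rademacher's theorem,
Fubini's theorem and the density of $Z$. The larger saving is that the same
lemma also proves duality, which both papers cite.

\item \emph{Proofs of duality.} The usual proofs go through Fenchel--Rockafellar
duality and Riesz representation \cite{Villani03}, cyclical monotonicity and
weak limits of plans \cite{Villani09}, or finite linear programming duality and
approximation of both measures \cite{Merigot}. Edwards \cite{Edwards} gives a
short proof from the Hahn--Banach theorem and properties of Radon measures.
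Ciosmak \cite{Ciosmak} uses theorems of Strassen and Choquet. These works treat
more general costs than we do. For the case needed here, our proof is more
elementary. It has no separation or representation theorem and no limit of
measures, and it writes down a coupling and a critic from the maximizer of a
continuous function on a simplex.

\item \emph{First-order conditions.} Reading a marginal constraint off the
optimality of a dual solution is an idea found in Gangbo \cite{Gangbo} and, for
finitely many targets, in Aurenhammer, Hoffmann and Aronov \cite{AHA}. They work
with the quadratic cost and a source with a density, which excludes ties. A
general metric space and an arbitrary $\PP_r$ give no such protection.

\item \emph{Random utilities.} The noise comes from discrete choice theory. That
choice probabilities are the derivatives of an expected optimum is the
Williams--Daly--Zachary theorem (see \cite{McFadden}). That suitable prices
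produce any positive choice probabilities is a theorem of Norets and Takahashi
\cite{Norets}. Equation \eqref{eq-clear} below is an instance of it, which we
prove directly. Galichon and Salani\'e \cite{Galichon} connect these models with
transport. Ta\c{s}kesen, Shafieezadeh-Abadeh and Kuhn \cite{Taskesen} smooth
semi-discrete transport by adding noise to the costs, as we do. They start from
duality and use the noise for computation, whereas we use it to prove duality.
\end{itemize}

Houdard et al.\ also stress that an optimal critic may fail to be differentiable
exactly where the formula needs it. Theorem~\ref{theo-grad} keeps the proviso of
\cite{WGAN} that both sides exist, and makes no claim that they always do.

\section{Conclusion}

The existence of a critic that computes the Wasserstein distance, and the fact
that this critic supplies its gradient, both come from a first-order condition
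for an expectation. Once noise has removed ties, one short lemma proves the two
together, and the theorem behind the Wasserstein GAN needs no prior theory of
optimal transport.

\appendix

\section{The regularity assumption}
\label{app-ass}

\begin{ass}\label{ass-lip}
For each $\theta_0\in\RR^m$ there are $r>0$ and $L(\theta_0,\cdot)\ge0$ with
$\EE[L(\theta_0,Z)]<\infty$ such that
\[
d(g_\theta(z),g_{\theta_0}(z))\le L(\theta_0,z)\,\|\theta-\theta_0\|
\qquad\text{for all $z$ and all $\theta$ with }\|\theta-\theta_0\|<r.
\]
\end{ass}

This is the bound that \cite{WGAN} uses to apply dominated convergence, and it
follows from the explicit version of their assumption in
\cite[Hypothesis 1]{Houdard}.

It covers the generators of \cite[Corollary 1]{WGAN}, namely feedforward
networks with Lipschitz activations and $\EE\|Z\|<\infty$. Indeed, for
$\theta,\theta'$ in a fixed ball, the output $h_\theta(z)$ of each layer
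satisfies
\[
\|h_\theta(z)\|\le c\,(1+\|z\|),\qquad
\|h_\theta(z)-h_{\theta'}(z)\|\le c\,(1+\|z\|)\,\|\theta-\theta'\|
\]
for some constant $c$. These bounds hold for the input. Up to a change of $c$,
they are preserved by a Lipschitz activation, and also by an affine layer because
$(Mh+b)-(M'h'+b')=(M-M')h+M'(h-h')+(b-b')$.

\section{Proofs}
\label{app-proofs}

\begin{proof}[Proof of Lemma~\ref{lem-fermat}]
By dominated convergence, $\EE[(H_t-H_0)/t]\to\EE[H_0']$ as $t\to0$. The
expectation on the left is nonnegative on one side of $0$ and nonpositive on the
other, so the limit is $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo-dual}]
Fix $\epsilon>0$ and partition $\manX$ into finitely many Borel sets of diameter
at most $\epsilon$. Let $A_1,\dots,A_n$ be those with $q_j=\nu(A_j)>0$. Take
$X\sim\mu$ and $U_1,\dots,U_n$ uniform on $[\epsilon,2\epsilon]$, all
independent. For $v\in\RR^n$ put
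\[
C_j=d(X,A_j)+U_j,\qquad
F(v)=\EE\Big[\min_j\,(C_j+v_j)-\sum_j q_jv_j\Big].
\]

\emph{The prices.} The continuous function $F$ attains its maximum. Indeed,
adding one constant to all the $v_j$ leaves $F$ unchanged, so we may impose
$\sum_jq_jv_j=0$. Then $F(v)\le D+2\epsilon+\min_jv_j$, while $F(0)\ge0$. So we
may also impose $\min_jv_j\ge-D-2\epsilon$, which leaves a compact simplex. Let
$v$ be a maximizer.

\emph{The coupling.} The $U_j$ have densities and are independent of each other
and of $X$, so almost surely a unique index $J$ minimizes $C_j+v_j$. As a
function of $v_k$, the expression inside the expectation defining $F$ is
2-Lipschitz, and at $v$ it almost surely has derivative
$\mathbf 1_{\{J=k\}}-q_k$. Lemma~\ref{lem-fermat} gives
\begin{equation}\label{eq-clear}
\Pr(J=k)=q_k\qquad(k=1,\dots,n).
\end{equation}
Given $X$ and the $U_j$, draw $Y$ from $\nu(\,\cdot\mid A_J)$. Then $Y\sim\nu$ by
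\eqref{eq-clear}, and $d(X,Y)\le d(X,A_J)+\epsilon\le C_J$.

\emph{The critic.} The function $f_\epsilon(x)=\min_j\,(d(x,A_j)+v_j)$ is
1-Lipschitz. It satisfies $C_J+v_J\le f_\epsilon(X)+2\epsilon$ by the choice of
$J$, and $f_\epsilon(Y)\le v_J$ because $Y\in A_J$. Hence
\[
W(\mu,\nu)\le\EE[d(X,Y)]\le\EE[C_J]
\le\EE_\mu f_\epsilon-\EE_\nu f_\epsilon+2\epsilon .
\]
Subtract constants so that all the $f_\epsilon$ vanish at one fixed point. They
are then 1-Lipschitz and bounded by $D$, so by Arzel\`a--Ascoli they converge
uniformly to a critic $f$ along some sequence $\epsilon\to0$. The value of $f$ is
at least $W(\mu,\nu)$, and \eqref{eq-weak} gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo-grad}]
By Theorem~\ref{theo-dual} and \eqref{eq-weak}, an optimal critic for
$(\PP_r,\PP_{\theta_0})$ exists, and every such critic $f$ satisfies
\[
w(\theta)+\EE[f(g_\theta(Z))]\ge\EE_{\PP_r}f
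\qquad\text{for all $\theta$, with equality at $\theta_0$.}
\]
For a unit vector $e$, put $H_t=w(\theta_0+te)+f(g_{\theta_0+te}(Z))$. Then
$\EE[H_t]$ is minimal at $0$. For small $|t|$, differentiability of $w$ and
Assumption~\ref{ass-lip} give $|H_t-H_0|\le K|t|$ with
$K=\|\nabla w(\theta_0)\|+1+L(\theta_0,Z)$. By Lemma~\ref{lem-fermat},
\[
\langle\nabla w(\theta_0),e\rangle
+\EE\big[\langle\nabla_\theta f(g_\theta(Z))|_{\theta=\theta_0},e\rangle\big]=0 .
\]
Since $e$ is arbitrary, this is the formula.
\end{proof}

This completes the proof of the main theorem. It remains to prove the corollary.

\begin{proof}[Proof of Corollary~\ref{coro-reg}]
Let $f$ be optimal for $(\PP_r,\PP_\theta)$. Using Theorem~\ref{theo-dual} at
$\theta$ and \eqref{eq-weak} at $\theta'$, we get
$w(\theta)-w(\theta')\le\EE[f(g_{\theta'}(Z))-f(g_\theta(Z))]$. Since $f$ is
1-Lipschitz and the roles of $\theta$ and $\theta'$ can be exchanged,
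\[
|w(\theta)-w(\theta')|\le\EE[d(g_\theta(Z),g_{\theta'}(Z))].
\]
The integrand is at most $D$, so dominated convergence gives item 1, as in
\cite{WGAN}.

Under Assumption~\ref{ass-lip} the same inequality gives, at every $\theta_0$,
\[
\limsup_{\theta\to\theta_0}
\frac{|w(\theta)-w(\theta_0)|}{\|\theta-\theta_0\|}
\le\EE[L(\theta_0,Z)]<\infty .
\]
In particular $w$ is continuous. The Rademacher--Stepanov theorem
\cite[3.1.9]{Federer} says that a function $\RR^m\to\RR$ is differentiable at
almost every point where this upper limit is finite. This proves item 2.

For item 3, shrink the parallel lines of \cite[Example 1]{WGAN} to points. Take
$\manX=[-1,1]$, $\PP_r=\delta_0$ and $g_\theta(z)=\sin\theta$, which satisfies
both hypotheses. All the divergences vanish at $\theta=0$. For $0<|\theta|<\pi$
the two laws are mutually singular, so the Jensen--Shannon divergence is a
positive constant and both Kullback--Leibler divergences are infinite.
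\end{proof}

\section{Why the radius cannot depend on $z$}
\label{app-radius}

The wording of \cite[Assumption 1]{WGAN} could also be read as letting each
constant $L(\theta,z)$ hold on its own neighborhood of $(\theta,z)$, with no
common radius. Under that reading the gradient formula is false, even when $Z$
has a density.

Let $\manX=[-1,1]$ and $\PP_r=\delta_1$, and let $Z$ be real with density
$z^{-2}$ on $[1,\infty)$. Put
\[
g_\theta(z)=\varphi(\theta z),\qquad
\varphi(t)=\operatorname{sign}(t)\,\min\{1,\max(0,|t|-1)\}.
\]
Then $g$ is locally Lipschitz on $\RR^2$. It is constant near $(\theta,z)$ if
$\theta=0$ or $|\theta z|>2$. At every other point, $|\theta|+2/|\theta|+1$ is a
local Lipschitz constant for the norm $|\theta|+|z|$. So for each $\theta$ the
local constants are bounded in $z$, and hence integrable.

For $|\theta|\le1$, the substitution $t=|\theta|z$ gives
\[
w(\theta)=1-\EE[\varphi(\theta Z)]
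=1-\theta\int_1^\infty\frac{\varphi(t)}{t^2}\,dt=1-\theta\log2 .
\]
Thus $w'(0)=-\log2$. But for every $f$ and every $z$, the function
$\theta\mapsto f(g_\theta(z))$ is constant near $0$. Both sides of the gradient
formula are therefore defined at $0$, and they differ.

\end{document}
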